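# Asymptotically exact nonparametric hypothesis testing under sequential design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $f$ on $[0,1]$ is observed in Gaussian white noise of intensity $\varepsilon$, and the point of observation may be chosen at each moment from the past data. We test $f\equiv0$ against the functions of a Hölder or Sobolev class with $\|f\|_q\ge C\psi_\varepsilon$, and we find the minimax rate $\psi_\varepsilon$ for all $1\le q\le\infty$. For $q=2$ the rate is $\varepsilon\sqrt{\ln(1/\varepsilon)}$, whatever the smoothness. If in addition the class has smoothness $\beta$ and integrability index $p\ge2$, the minimax sum of errors tends to $\exp\{-\sqrt{2\pi e}\,(2\beta-2/p+1)C^2/4\}$. An optimal design stays at a random point as long as the standardized sum of observations exceeds 1 in absolute value. For $q\ne2$ we prove that an exact separation constant exists for every prescribed sum of errors $\gamma$. For $2<q\le\infty$ the rate has no logarithmic factor, and the constant is given, asymptotically as $\gamma\to0$, by an optimal recovery problem.

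## 1. Introduction

Suppose that we observe a process $Y$ satisfying

$$dY(t)=f(x_t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1. \tag{1}$$

Here $W$ is a standard Wiener process and $f$ is unknown. The statistician chooses $x_t\in[0,1]$, using randomization and the observations made before time $t$. The choice $x_t=t$, which we call the *passive design*, gives the usual white noise model. We test $H_0: f=0$ on $[0,1]$ against

$$H_1:\ f\in\Lambda_\varepsilon(C)=\{f\in\mathcal F:\ \|f\|_q\ge C\psi_\varepsilon\},$$

where $\mathcal F$ is a smoothness class and $\|\cdot\|_q$ is the $\mathbf L_q$-norm on the observation interval. We look for the smallest separation $C\psi_\varepsilon$ that can be detected when both the design and the test are optimized.

For the formal definitions we rescale time, so that the noise intensity is 1 and the experiment lasts $n=\varepsilon^{-2}$. We use the weak formulation customary in stochastic control. A **design of length $n$** is a filtered probability space $(\Omega,(\mathcal A_t),\mathbf P_0)$ with an $(\mathcal A_t)$-Wiener process $Y$ and a progressively measurable process $x_t\in[0,1]$. The law under the signal $f$ is $d\mathbf P_f=Z_f(n)\,d\mathbf P_0$, where

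$$Z_f(t)=\exp\Big(\int_0^tf(x_s)\,dY(s)-\frac12\int_0^tf^2(x_s)\,ds\Big).$$

Ordinary randomized sampling rules lead to the same constants (Section 5.4). A test is an event $A\in\mathcal A_n$ on which $H_0$ is accepted. Put

$$r_\varepsilon(C)=\inf\Big\{\mathbf P_0(A^c)+\sup_{f\in\Lambda_\varepsilon(C)}\mathbf P_f(A)\Big\},$$

the infimum being over all designs and tests. Fix $0<\gamma<1$ and consider the inequalities

$$\liminf_{\varepsilon\to0}r_\varepsilon(C)\ge\gamma,\qquad \limsup_{\varepsilon\to0}r_\varepsilon(C)\le\gamma. \tag{2}$$

We call $\psi_\varepsilon$ the **minimax rate of testing** (MRT) if the first holds for small $C$ and the second for large $C$. We call $C^*\in(0,\infty)$ the **exact separation constant** (ESC) if the first holds for all $C<C^*$ and the second for all $C>C^*$.

For the passive design the rates are due to Ingster, and the ESC for ellipsoids in $\mathbf L_2$ to Ermakov (1990); see Ingster (1993) and Ingster and Suslina (2003). Lepski and Tsybakov (2000) found the ESC in sup-norm and at a fixed point. They showed that both constants come from a problem of optimal recovery.

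Sequential design for testing goes back to Chernoff (1959); see Degenne and Serré (2026) for recent work on its small-error asymptotics. It does not improve the rate of $\mathbf L_2$-estimation on Hölder classes (Castro, Willett and Nowak (2005)). It does help to detect sparse vectors. The results closest to ours are those of Haupt, Castro and Nowak (2011) and Castro (2014). They show that adaptive sensing removes the logarithmic price of an unknown support, and Castro's lower bound depends only on the energy of the signal. Jamieson, Haas and Recht (2016) treat a related search problem with unknown parameters, up to logarithmic factors. We know of no exact separation constants for smoothness classes under sequential design.

We use the same classes as Lepski and Tsybakov (2000). Let $\mathcal P$ be the set of pairs $(\beta,p)$ such that either $p=\infty$ and $\beta>0$, or $1\le p<\infty$ and $\beta$ is an integer with $\beta p>1$. Let $l$ be the largest integer smaller than $\beta$. For $f:\mathbf R\to\mathbf R$ put

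$$\rho(f)=\|f^{(\beta)}\|_{\mathbf L_p(\mathbf R)}\quad(p<\infty),\qquad \rho(f)=\sup_{x\ne y}\frac{|f^{(l)}(x)-f^{(l)}(y)|}{|x-y|^{\beta-l}}\quad(p=\infty),$$

where in the first case $f^{(l)}$ is absolutely continuous. Unless stated otherwise, $(\beta,p)\in\mathcal P$ and

$$\mathcal F=\mathcal F(\beta,L,p)=\{f:\rho(f)\le L\},\qquad \alpha=\beta-1/p .$$

We find the MRT for all these classes and all $q$. For Hölder classes ($p=\infty$) it compares with Ingster's rate as follows.

| Norm | Passive design | Sequential design |
|---|---|---|
| $1\le q<2$ | $\varepsilon^{4\beta/(4\beta+1)}$ | $\varepsilon$ |
| $q=2$ | $\varepsilon^{4\beta/(4\beta+1)}$ | $\varepsilon\sqrt{\ln(1/\varepsilon)}$ |
| $2<q<\infty$ | $\varepsilon^{2\beta/(2\beta+1-1/q)}$ | $\varepsilon^{2(\beta+1/q)/(2\beta+1)}$ |
| $q=\infty$ | $(\varepsilon^2\ln(1/\varepsilon))^{\beta/(2\beta+1)}$ | $\varepsilon^{2\beta/(2\beta+1)}$ |

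For $q=2$ and $p\ge2$ we obtain the limiting risk, the ESC and an optimal design in closed form. For $q=2$ and $p<2$ we obtain only bounds on the constant. For $q\ne2$ we prove that the ESC exists, but we have no closed form for it at fixed $\gamma$. For $q>2$ we find its exact asymptotics as $\gamma\to0$.

## 2. Main results

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$c_*=\frac1{4\phi(1)}=\frac{\sqrt{2\pi e}}4 .$$

We begin with testing in $\mathbf L_2$.

**Theorem 1.** *Let $q=2$, $\psi_\varepsilon=\varepsilon\sqrt{\ln(1/\varepsilon)}$ and $\nu=\max(2\alpha+1,2\beta)$. Then for every $C>0$*

$$\liminf_{\varepsilon\to0}r_\varepsilon(C)\ge\exp(-\nu c_*C^2), \tag{3}$$

$$\limsup_{\varepsilon\to0}r_\varepsilon(C)\le\exp\big(-(2\alpha+1)c_*C^2\big). \tag{4}$$

*Thus $\psi_\varepsilon$ is the MRT. If $p\ge2$, the two bounds coincide and the ESC is*

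$$C_2^*=\frac2{(2\pi e)^{1/4}}\sqrt{\frac{\ln(1/\gamma)}{2\alpha+1}} .$$

To describe the optimal design, put

$$t_0=\frac{n^{2\alpha/(2\alpha+1)}}{(\ln n)^2},\qquad n_0=\frac n{t_0},\qquad \delta_\varepsilon=(\ln n_0)^{-1/4},$$

$$B=\frac{\phi(1)^2}{\phi(1)+1-\Phi(1)},\qquad J_\varepsilon=\Big\lfloor\frac{(1-\delta_\varepsilon)\,n_0}{B\ln n_0}\Big\rfloor .$$

Draw a point uniformly from $[0,1]$. Let $X(t)$ be the increment of $Y$ over the first $t$ units of time spent at this point. Leave the point at the first $t\ge t_0$ such that

$$|X(t)|\le\sqrt t, \tag{5}$$

and start again at a new independent point. Let $A_\varepsilon$ be the event that at least $J_\varepsilon$ points have been left by time $n$.

**Theorem 2.** *Under the assumptions of Theorem 1, the design (5) satisfies $\mathbf P_0(A_\varepsilon^c)\to0$ and, for every $C>0$,*

$$\limsup_{\varepsilon\to0}\ \sup_{f\in\Lambda_\varepsilon(C)}\mathbf P_f(A_\varepsilon)\le\exp\big(-(2\alpha+1)c_*C^2\big).$$

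**Remark 1.** The test only counts the points visited, and it does not depend on $L$, $C$ or $\gamma$. The logarithm in $\psi_\varepsilon$ pays for the unknown *height* of the signal. A given energy can be spread thinly over $[0,1]$ or concentrated on a small set. Lemma 6 shows that the different heights compete for observation time, and the rule (5) shares this time among them optimally.

Now let $2<q\le\infty$. Put $\kappa=(\alpha+1/q)/(2\alpha+1)$ and consider the optimal recovery problem

$$G_q=\sup\big\{\|g\|_{\mathbf L_q(\mathbf R)}:\ \|g\|_{\mathbf L_2(\mathbf R)}\le1,\ \rho(g)\le1\big\}. \tag{6}$$

By Lemma 1 below the admissible functions are uniformly bounded, so $0<G_q<\infty$.

**Theorem 3.** *Let $2<q\le\infty$. Then $\psi_\varepsilon=\varepsilon^{2\kappa}$ is the MRT, and the ESC $C_q^*(\gamma)$ exists for every $0<\gamma<1$. It satisfies*

$$C_q^*(\gamma)\ge G_qL^{1-2\kappa}\big(2\ln(1/\gamma)\big)^\kappa, \tag{7}$$

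$$\lim_{\gamma\to0}\frac{C_q^*(\gamma)}{G_qL^{1-2\kappa}(2\ln(1/\gamma))^\kappa}=1. \tag{8}$$

In the remaining case the rate is parametric. Define $z_\gamma$ by $\Phi(z_\gamma)=1-\gamma$.

**Theorem 4.** *Let $1\le q<2$. Then $\psi_\varepsilon=\varepsilon$ is the MRT. The ESC exists for every $0<\gamma<1$ and is at least $2z_{\gamma/2}$.*

Let us compare Theorem 3, for $q=\infty$, with the two passive results of Lepski and Tsybakov (2000). All three separation radii can be written as

$$G_\infty L^{1/(2\alpha+1)}(\tau\varepsilon^2)^{\alpha/(2\alpha+1)}.$$

For passive testing in sup-norm, $\tau=4\ln(1/\varepsilon)/(2\alpha+1)$. For passive testing at a fixed point, $\tau=4z_{\gamma/2}^2\sim8\ln(1/\gamma)$. For sequential testing in sup-norm, $\tau\sim2\ln(1/\gamma)$. So for small $\gamma$ a sequential search of the whole interval needs about a quarter of the observation time that the passive design needs for one known point.

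## 3. Preliminary lemmas

We write $|E|$ for Lebesgue measure and $a\wedge b=\min(a,b)$.

### 3.1. Properties of the classes

**Lemma 1.** *Let $\rho(f)\le1$ and let $I$ be a compact interval with $|I|\ge1$.*

*(a) If $\max_I|f|\ge v>0$, then $|\{x\in I:|f(x)|\ge v/4\}|\ge c_1(v^{1/\alpha}\wedge1)$, where $c_1=c_1(\beta,p)>0$.*

*(b) If $\max_I|f|\le K$, then the derivatives of $f$ up to order $l$ and its modulus of continuity on $I$ are bounded in terms of $K,\beta,p$.*

*Proof of Lemma 1.* The Taylor polynomial $P$ of degree $l$ at $x_0$ satisfies $|f(x)-P(x)|\le|x-x_0|^\alpha$. For $p<\infty$ this follows from Hölder's inequality.

For (a), let $|f(x_0)|\ge v$, and take a subinterval of $I$ of length $(v/4)^{1/\alpha}\wedge1$ containing $x_0$. By Markov's inequality for polynomials, $|P|\ge v/2$ on a fixed fraction of it. There $|f|\ge v/4$.

For (b), $|P|\le K+1$ on a unit interval containing $x_0$, which bounds the coefficients of $P$. If $l=0$, the Taylor estimate itself gives the modulus of continuity. ∎

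Fix a smooth nondecreasing function $\omega$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $R\ge2w$ put $\chi(x)=\omega(x/w)\,\omega((R-x)/w)$. We call the intervals $I_j=[(j-1)R,jR]$ *blocks*, and write $\chi_j$ for the translate of $\chi$ to $I_j$.

**Lemma 2.** *Given $K,N,\eta>0$, there is $w\ge1$ with the following property. Let $R\ge2w$, and let $S$ be a set of at most $N$ blocks. If $\rho(f)\le1$ and $|f|\le K$ on these blocks, then $\rho(\sum_{j\in S}\chi_jf)\le1+\eta$.*

*Proof of Lemma 2.* Put $\bar\chi=\sum_{j\in S}\chi_j$. For $i\ge1$ the derivative $\bar\chi^{(i)}$ is $O(w^{-i})$ and vanishes outside $2N$ intervals of length $w$. We use Leibniz's formula and Lemma 1(b).

Let $p=\infty$. The function $(\bar\chi f)^{(l)}-\bar\chi f^{(l)}$ and its derivative are $O(1/w)$, hence so is its Hölder seminorm. For $x$ in a block of $S$ and any $y$,

$$|\bar\chi f^{(l)}(x)-\bar\chi f^{(l)}(y)|\le|x-y|^{\beta-l}+|f^{(l)}(x)|\,|\bar\chi(x)-\bar\chi(y)|\le\big(1+O(w^{l-\beta})\big)|x-y|^{\beta-l}.$$

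If neither point is in such a block, the difference is zero.

Let $p<\infty$. The term $\bar\chi f^{(\beta)}$ has norm at most 1. The term $\bar\chi^{(i)}f^{(\beta-i)}$ has norm $O(w^{1/p-i})$, which tends to 0 unless $p=i=1$. In that case $l\ge1$. On a subinterval $I$ of a block, the Taylor argument gives $|f^{(l)}|\le c\,(K|I|^{-l}+\int_I|f^{(\beta)}|)$. Summing over intervals of length about $\sqrt w$, we see that the term has norm $O(w^{-1/2})$. ∎

### 3.2. Probes

A *probe* on an interval $I$ is a design with values in $I$, run until a stopping time $T$ that is finite $\mathbf P_0$-a.s. Its *cost* is $\mathbf E_0T$. Its *miss probability* is $\mu(f)=\mathbf E_0Z_f(T)$, which is the probability that it ever stops when the signal is $f$. This is an open-ended test as in Robbins (1970), with the roles of the hypotheses exchanged. We use four facts.

(P1) If independent probes are run in succession, the costs add and the miss probabilities multiply.

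(P2) The test $A=\{T\le n\}$ satisfies $\mathbf P_f(A)\le\mu(f)$.

(P3) Take a design of length $n$ and a function $u$ with values in $[0,1]$ that vanishes outside $I$. Read the martingale $\int u(x_t)\,dY(t)$, the process $x_t$ and the filtration in the clock $\int u^2(x_t)\,dt$. This gives a probe on $I$ of duration $\int_0^nu^2(x_t)\,dt$. Its likelihood ratio for the signal $f$ is the ratio $Z_{uf}(n)$ of the original design, and all events of $\mathcal A_n$ are known when it stops. This is the Dambis–Dubins–Schwarz theorem together with the time change formula for stochastic integrals (Revuz and Yor (1999), Ch. V, §1).

(P4) Let $\sigma$ be a bounded stopping time with $\int_0^\sigma(f-g)^2(x_t)\,dt\le\delta^2$. By Pinsker's inequality, $\mathbf P_f$ and $\mathbf P_g$ differ by at most $\delta/2$ on $\mathcal A_\sigma$.

The next lemma combines the test of Wald (1947) with a division of effort among scales. The latter device is known in property testing as Levin's strategy (see Goldreich (2017)).

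**Lemma 3.** *(a) Let $\Pi$ be a measure on $(0,\infty)$, finite on bounded sets, with $\int s^{-2}\Pi(ds)<\infty$. There is a probe on $I$ of cost $2|I|\int s^{-2}\Pi(ds)$ such that, for all bounded measurable $f$,*

$$\mu(f)\le\exp\Big(-\frac14\int|\{x\in I:|f(x)|\ge s\}|\,\Pi(ds)\Big).$$

*(b) Let $|I|\ge1$ and $v,b>0$. There is a probe on $I$ of cost $c_2b|I|v^{-2}/(v^{1/\alpha}\wedge1)$, where $c_2=128/c_1$, such that $\mu(f)\le e^{-b}$ whenever $\rho(f)\le1$ and $\max_I|f|\ge v$.*

We call the probe in (b) a *check of level $v$*.

*Proof of Lemma 3.* Given $(s,x)$, choose a random sign and observe at $x$ until $\pm Y(t)-st/2$ reaches $-1/s$. The cost is $2/s^2$. If $\pm f(x)\ge s$, the drift is at least $s/2$, so the probability of stopping is at most $e^{-1}$. Thus, when $|f(x)|\ge s$, this probe never stops with probability at least $(1-e^{-1})/2>1/4$.

Run it at all points of a Poisson process with intensity $\Pi(ds)\,dx$, in increasing order of $s$. The formulas for the mean and the Laplace functional of a Poisson process give (a). If there are infinitely many points, use Fatou's lemma as well.

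For (b), let $\Pi$ have mass $4b/(c_1(v^{1/\alpha}\wedge1))$ at $v/4$, and apply Lemma 1(a). ∎

For $q>2$, a small share of the observation time reduces the problem to signals carried by a bounded number of blocks.

**Lemma 4.** *Let $2<q\le\infty$ and $0<\eta<1$. There are $K,s_0,w>0$ and integers $N$ and $R\ge2w$ with the following property. For every $b>0$ there is a probe on $[0,R]$ of cost at most $3\eta bR$. When it is run on all blocks of $[0,M]$, where $M$ is a multiple of $R$, each $f$ with $\rho(f)\le1$ satisfies (i) or (ii):*

*(i) the miss probability is at most $e^{-b}$;*

*(ii) there is a set $S$ of at most $N$ blocks such that $s_0\le\max_{I_j}|f|\le K$ for $j\in S$, and*

$$\Big\|\sum_{j\in S}\chi_jf\Big\|_q\ge\|f\|_q-\eta,\qquad \rho\Big(\sum_{j\in S'}\chi_jf\Big)\le1+\eta\quad\text{for all }S'\subset S. \tag{9}$$

*Proof of Lemma 4.* The probe has three parts, each of cost at most $\eta bR$. The first is a check of level $K$, where $K\ge1$ and $c_2K^{-2}\le\eta$. If (i) fails, then $|f|\le K$ on $[0,M]$.

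Let $q<\infty$. Choose $s_0\le\eta$ with $\eta^{q+1}(q-2)s_0^{2-q}\ge8q$. The second part is the probe of Lemma 3(a) with

$$\Pi(ds)=\tfrac12\eta b(q-2)s_0^{2-q}s^{q-1}\,ds,\qquad 0<s\le s_0 .$$

Over all blocks its miss probability is at most

$$\exp\Big(-\frac{\eta b(q-2)s_0^{2-q}}{8q}\int_0^M(|f|\wedge s_0)^q\Big).$$

So if (i) fails, then $\||f|\wedge s_0\|_q\le\eta$. Let $S$ be the set of blocks with $\max_{I_j}|f|\ge s_0$. By Lemma 1(a), each of them contributes at least $c_1s_0^{1/\alpha}(s_0/4)^q$ to the integral. Their number is therefore bounded by some $N$ that does not depend on $R$.

For $q=\infty$ omit the second part and put $s_0=\eta$, $N=1$. Let $S$ consist of a block where $|f|$ is largest, or be empty if $\|f\|_\infty<s_0$.

Take $w$ from Lemma 2. The third part consists of checks of level $s_0$ on the margins $[0,w]$ and $[R-w,R]$. Its cost is at most $\eta bR$ if $R$ is large. If (i) fails, then $|f|<s_0$ on all margins. This gives the first inequality in (9) for $q=\infty$. For $q<\infty$ it gives $|f-\sum_{j\in S}\chi_jf|\le|f|\wedge s_0$ on $[0,M]$, with the same conclusion. The second inequality is Lemma 2. ∎

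### 3.3. The square root boundary

The tail estimate below is of the type studied by Breiman (1967) and Shepp (1967). We need the exact relation between its constant and the probability of escape under a small drift.

**Lemma 5.** *Let $T=\inf\{t\ge1:|W(t)|\le\sqrt t\}$ and $\pi(a)=\mathbf P(W(t)+at>\sqrt t\text{ for all }t\ge1)$. Then for some $c>0$*

$$\mathbf P(T>t)=\frac Bt+O(t^{-1-c})\quad(t\to\infty),\qquad \pi(a)\sim\frac{Ba^2}{2\phi(1)}\quad(a\downarrow0).$$

*Proof of Lemma 5.* The process $e^{-s/2}W(e^s)$ is a stationary Ornstein–Uhlenbeck process. Its generator $\frac12(\partial_z^2-z\partial_z)$ on $(1,\infty)$, with the Dirichlet condition at 1, is self-adjoint in $\mathbf L_2(\phi)$ and has discrete spectrum. The function $z^2-1$ is a positive eigenfunction with eigenvalue $-1$, so it is the ground state.

Let $v_t(z)\phi(z)$ be the density of $W(t)/\sqrt t$ on the event that $W(s)>\sqrt s$ for $1\le s\le t$. Then $v_t$ is the image of the constant 1 under the semigroup at time $\ln t$. Since

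$$\int_1^\infty(z^2-1)\phi=\phi(1),\qquad\int_1^\infty(z^2-1)^2\phi=2\big(\phi(1)+1-\Phi(1)\big),$$

we have in $\mathbf L_2(\phi)$

$$t\,v_t(z)=c_0(z^2-1)+O(t^{-c}),\qquad c_0=\frac B{2\phi(1)} .$$

Integration and symmetry give the first assertion.

Fix $K>1$ and put $t=K^2/a^2$. By Girsanov's formula, the Markov property and scaling,

$$\pi(a)=\int_1^\infty v_t(z)e^{Kz-K^2/2}\Psi_K(z)\phi(z)\,dz,$$

where $\Psi_K(z)=\mathbf P(z+Ks+W(s)>\sqrt{1+s}\text{ for all }s\ge0)$. Hence

$$\lim_{a\downarrow0}\frac{\pi(a)}{a^2}=\frac{c_0}{K^2}\int_1^\infty(z^2-1)\phi(z-K)\Psi_K(z)\,dz .$$

The left side does not depend on $K$. As $\sqrt{1+s}\le1+s/2$, we have $1-e^{-(z-1)(2K-1)}\le\Psi_K(z)\le1$. So the right side tends to $c_0$ as $K\to\infty$. ∎

The next inequality shows that no rule does better than (5).

**Lemma 6.** *For each $\eta>0$ there is $H\ge3$ with the following property. Let $X$ be the terminal value of a continuous martingale started at 0, and let its total quadratic variation $T$ be bounded. Then*

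$$\int_0^\infty\mathbf E\big(\cosh(aX)e^{-a^2T/2}-H\big)_+\frac{da}{a^3}\le(c_*+\eta)\,\mathbf ET .$$

*Proof of Lemma 6.* Put $h(z)=0$ for $0\le z\le1$, and

$$h(z)=(z-1)^2+\int_1^z(z-y)^2e^{(y^2-1)/2}\,dy,\qquad z>1 .$$

For $z>1$ we have $h'''=2e^{(z^2-1)/2}$. Hence $h''-zh'+2h$ has second derivative $h''''-zh'''=0$. At $z=1$ it has value 2 and derivative 0. Thus

$$h''-zh'+2h=2\quad(z>1),\qquad h(z)\sim2z^{-3}e^{(z^2-1)/2}\quad(z\to\infty). \tag{10}$$

Let $U(x,t)=t\,h(|x|/\sqrt t)$, with $U(0,0)=0$. For $t>0$ this function is $C^1$, with locally bounded second derivatives that are continuous off the curves $|x|=\sqrt t$. By (10),

$$U_t+\tfrac12U_{xx}=\mathbf 1\{|x|>\sqrt t\}.$$

By Itô's formula, $U(W(t),t)-t$ is a local supermartingale for $t\ge\delta>0$. It is bounded below on bounded time intervals. Also $\mathbf EU(W(\delta),\delta)=O(\delta)$, because $h\phi$ is integrable. Write $X=W(T)$ by a time change, stop at $\max(T,\delta)$, and let $\delta\to0$. Fatou's lemma gives

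$$\mathbf EU(X,T)\le\mathbf ET .$$

By scaling, it remains to prove that for large $H$ and all $z\ge0$

$$\int_0^\infty\big(\cosh(az)e^{-a^2/2}-H\big)_+\frac{da}{a^3}\le(c_*+\eta)h(z).$$

The left side vanishes unless $z^2\ge2\ln H$, so only large $z$ matter. The integrand vanishes for $a\le1/z$. The integral is therefore at most

$$\frac12e^{z^2/2}\int_{1/z}^\infty e^{-(a-z)^2/2}\frac{da}{a^3}\sim\frac{\sqrt{2\pi}}2z^{-3}e^{z^2/2}\sim c_*h(z),\qquad z\to\infty .$$

This bound does not depend on $H$, and the lemma follows. ∎

## 4. Proofs of Theorems 1–4

For any prior on the signal, with mixed likelihood ratio $Z$, the sum of errors of any test is at least

$$\mathbf E_0(Z\wedge1)-\text{(prior probability that }f\notin\Lambda_\varepsilon(C)). \tag{11}$$

Theorem 2 implies (4). So for Theorems 1 and 2 it suffices to prove (3) and Theorem 2.

**Proof of (3).** Fix a design and $\eta>0$, and take $H$ from Lemma 6. Choose a smooth $g:\mathbf R\to[0,1]$, supported in $[0,1]$, with $(1+\eta)\int g^2>1$. Put

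$$M=\lfloor n^{1/\nu}/\ln n\rfloor,\qquad g_j(x)=g(Mx-j+1),\qquad\lambda^2=(1+\eta)C^2\psi_\varepsilon^2 .$$

Let $[a_-,a_+]$ be the set of heights $a>0$ for which

$$\frac{\ln n}M\le\delta:=\frac{\lambda^2}{a^2}\le\frac1{(\ln n)^2}.$$

Then $\ln(a_+/a_-)\sim\nu^{-1}\ln(1/\varepsilon)$. For such $a$ consider the prior $f=\sum_{j=1}^M\theta_jg_j$. The $\theta_j$ are independent, equal to $a$ and to $-a$ with probability $\delta/2$ each, and to 0 otherwise. All estimates below are uniform in $a$ and in the design.

The number of non-zero $\theta_j$ is $(1+o(1))M\delta$ in probability. So, with probability tending to 1, $\|f\|_2\ge C\psi_\varepsilon$ and

$$\rho(f)=O(aM^\beta\delta^{1/p})=O(\lambda M^\beta\delta^{1/p-1/2})=O(\lambda M^{\nu/2})=o(1).$$

Here we used $1/M\le\delta\le1$ and $\nu>1$. Thus the last term in (11) tends to 0.

Put $X_j(t)=\int_0^tg_j(x_s)\,dY(s)$ and $T_j(t)=\int_0^tg_j^2(x_s)\,ds$. Then $\sum_jT_j(n)\le n$, and

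$$Z=\prod_{j=1}^M\big(1+\delta(\ell_j(n)-1)\big),\qquad\ell_j=\cosh(aX_j)e^{-a^2T_j/2}.$$

The $\ell_j$ are martingales with $d\ell_j=a\ell_j\tanh(aX_j)g_j(x_t)\,dY$. By Tanaka's formula,

$$\sum_j(\ell_j(n)\wedge H-1)=\xi-V,\qquad\xi=\sum_j\int_0^n\mathbf 1\{\ell_j\le H\}\,d\ell_j,$$

where $V\ge0$ and $\mathbf E_0V=\sum_j\mathbf E_0(\ell_j(n)-H)_+$. The supports of the $g_j$ do not overlap, so

$$\mathbf E_0\xi^2\le H^2a^2n,\qquad\sum_j\mathbf E_0(\ell_j(n)\wedge H-1)^2\le H^2a^2n .$$

For the second bound, stop $\ell_j$ when it reaches $H$. Since $H\ge2$, the stopped value is at least as far from 1 as $\ell_j(n)\wedge H$.

We have $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, and $\delta^2a^2n=\delta\lambda^2n=O(1/\ln n)$. It follows that

$$\mathbf E_0(-\ln Z)_+\le\frac{\lambda^2}{a^2}\sum_j\mathbf E_0(\ell_j(n)-H)_++o(1).$$

Average this over $[a_-,a_+]$ with density proportional to $1/a$, and apply Lemma 6 to each $X_j$. We find a height $a$ for which

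$$\mathbf E_0(-\ln Z)_+\le\frac{(c_*+\eta)\lambda^2n}{\ln(a_+/a_-)}+o(1)=(1+\eta)(c_*+\eta)\nu C^2+o(1).$$

By Jensen's inequality, $\mathbf E_0(Z\wedge1)\ge\exp(-\mathbf E_0(-\ln Z)_+)$. Now (3) follows from (11) on letting $\eta\to0$. ∎

**Proof of Theorem 2.** Under $\mathbf P_0$ the times spent at successive points are $t_0T_i$, where the $T_i$ are independent copies of $T$ from Lemma 5. That lemma gives

$$\mathbf P(T>n_0)=O(1/n_0),\qquad\mathbf E(T\wedge n_0)=B\ln n_0+O(1),\qquad\mathbf E(T\wedge n_0)^2=O(n_0).$$

Truncating at $n_0$ and using Chebyshev's inequality, we get

$$\mathbf P\Big(\sum_{i\le J_\varepsilon}T_i>(1-\delta_\varepsilon/2)n_0\Big)=O\Big(\frac1{\delta_\varepsilon^2\ln n_0}\Big)\to0. \tag{12}$$

Hence $\mathbf P_0(A_\varepsilon^c)\to0$.

Under the signal $f$, a point $x$ is never left with probability at least $\pi(\sqrt{t_0}\,|f(x)|)$. Therefore

$$\mathbf P_f(A_\varepsilon)\le\exp\Big(-J_\varepsilon\int_0^1\pi(\sqrt{t_0}\,|f(x)|)\,dx\Big).$$

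Fix $\eta>0$. Since $\pi$ is nondecreasing, Lemma 5 gives $a_0>0$ such that $\pi(a)\ge2(1-\eta)c_*B(a\wedge a_0)^2$ for all $a\ge0$. With $v=a_0/\sqrt{t_0}$ we obtain

$$\mathbf P_f(A_\varepsilon)\le\exp\Big(-(1-\eta-o(1))\frac{2c_*n}{\ln n_0}\int_0^1(|f|\wedge v)^2\Big). \tag{13}$$

Let $f\in\Lambda_\varepsilon(C)$. If $\|f\|_\infty\le v$, the integral is at least $C^2\psi_\varepsilon^2$. Otherwise apply Lemma 1(a) to $f/L$. It bounds the integral below by a multiple of $v^{2+1/\alpha}$, which has order $n^{-1}(\ln n)^{2+1/\alpha}$. This again exceeds $C^2\psi_\varepsilon^2$ for small $\varepsilon$. Finally, $2n\psi_\varepsilon^2=\ln n\sim(2\alpha+1)\ln n_0$. Let $\eta\to0$. ∎

**Proof of Theorem 3.** We first renormalize, as in Donoho and Low (1992). Given $\tau>0$ and an integer $R$, choose multiples $M=M_\varepsilon$ of $R$ with $nL^2M^{-2\alpha-1}\to\tau$. Replace $f$ by $L^{-1}M^\alpha f(\cdot/M)$ and rescale time. The observation interval becomes $[0,M]$, and the length of the design becomes $(\tau+o(1))M$. The alternative becomes

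$$\rho(f)\le1,\quad\|f\|_q\ge v+o(1),\qquad\text{where }\ C=vL^{1-2\kappa}\tau^\kappa. \tag{14}$$

Suppose that a fixed probe of cost less than $\tau R$ is run on all blocks. By the law of large numbers, the first type error of the test (P2) then tends to 0.

Define $C_q^*(\gamma)=\inf\{C:\liminf r_\varepsilon(C)\le\gamma\}$. We prove (7) and (8) for this number, and then show that it is the ESC.

*Proof of (7).* Let $C$ be smaller than the right side of (7). Then (14) holds with some $\tau<2\ln(1/\gamma)$ and $v<G_q$. By Lemma 2 and a translation, there is a function $g$, admissible in (6) and supported in some $[0,R]$, with $\|g\|_q>v$.

Take the prior $f=g(\cdot-y)$, with $y$ uniform on $[0,M-R]$. Let $m_1(x)$ and $m_2(x)$ be the prior means of $f(x)$ and $f^2(x)$. Then $m_1=O(1/M)$ and $m_2\le1/(M-R)$. By Jensen's inequality,

$$\ln Z\ge\int m_1(x_t)\,dY(t)-\frac12\int m_2(x_t)\,dt .$$

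For every design, the first integral has variance $O(1/M)$ and the second is at most $\tau+o(1)$. By (11), $\liminf r_\varepsilon(C)\ge e^{-\tau/2}>\gamma$.

*Proof of (8).* Fix $\eta$, put $b=\ln(2/\gamma)$, and run the probe of Lemma 4. Let $\rho(f)\le1$ and $\|f\|_q\ge(1+\eta)G_q+\eta$. Only case (ii) of that lemma needs attention. By scaling, (6) gives

$$\|F\|_q\le G_q\|F\|_2^{2\kappa}\rho(F)^{1-2\kappa}$$

for $F$ supported in $[0,M]$. Apply this to $F=\sum_{j\in S}\chi_jf$. By (9), the $\mathbf L_2$-norm of $f$ on the blocks of $S$ is at least $1+\eta$.

Put $\zeta=\eta/(2\sqrt N)$. Let $P$ be the projection on step functions with $k$ equal steps per block. By Lemma 1(b) we can fix $k$, independently of $b$ and $f$, so that $\|f-Pf\|_{\mathbf L_2(I_j)}\le\zeta$ for $j\in S$.

Scan each block at constant speed for a time $2bR$. This yields the observation $Pf+(2b)^{-1/2}\xi$, where $\xi$ is a $k$-dimensional standard normal vector. If its norm exceeds $\zeta$, run on this block a check of level $s_0$ with miss probability $e^{-b}$. Under $\mathbf P_0$ the probability of a check tends to 0 as $b\to\infty$. So for small $\gamma$ the total cost per block is less than $(2+4\eta)bR$.

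Suppose that no block of $S$ is checked. Then the joint observation on these blocks has norm at most $\eta/2$, while its mean has norm at least $1+\eta/2$. The noise in the direction of the mean is then at most $-1$, which has probability at most $e^{-b}$. Hence the miss probability is at most $2e^{-b}=\gamma$. By (14), for small $\gamma$,

$$C_q^*(\gamma)\le\big((1+\eta)G_q+\eta\big)L^{1-2\kappa}\big((2+4\eta)\ln(2/\gamma)\big)^\kappa .$$

Together with (7) this proves (8). By monotonicity in $\gamma$, it also shows that $C_q^*(\gamma)<\infty$ for all $\gamma$.

*Existence of the ESC.* It suffices to prove that

$$\limsup_{\varepsilon\to0}r_\varepsilon(C')\le\gamma_0:=\liminf_{\varepsilon\to0}r_\varepsilon(C)\qquad\text{for all }C'>C. \tag{15}$$

From one good design on a long interval we shall extract probes on a single block. Their independent repetition will be nearly as good on all sufficiently long intervals.

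*Step 1. Constants.* Fix a small $\eta$ and apply Lemma 4 with $b=\ln(1/\eta)$. Put $u=\chi/(1+\eta)$ and $\zeta=\eta/N$, and let $u_j$ be the translate of $u$ to $I_j$. Let

$$\mathcal B=\{f:\ \rho(f)\le1,\ s_0\le\max_{[0,R]}|f|\le K\}.$$

Fix a check on $[0,R]$ with miss probability at most $\zeta$ on $\mathcal B$. Denote its cost by $c_3$, and put $t_1=2Rc_3/\eta$. By Lemma 1(b), $\mathcal B$ has a finite $\zeta/\sqrt{t_1}$-net $f_1,\dots,f_k$ in the sup-norm on $[0,R]$. Put $H=kc_3/\eta^2$.

Use (14) with $\tau=1$. Along a sequence $M=JR\to\infty$ there are designs of length $(1+o(1))M$ and tests $A$ whose errors satisfy $\gamma_1+\gamma_2\le\gamma_0+o(1)$. Here $\gamma_1=\mathbf P_0(A^c)$, and $\gamma_2$ is the supremum of $\mathbf P_f(A)$ over $\rho(f)\le1$, $\|f\|_q\ge v+\eta$.

Let $Z_{ij}$ be the likelihood ratio of $uf_i$ translated to $I_j$. Put

$$T_j=\int u_j^2(x_t)\,dt,\qquad E_j=\{T_j\le t_1,\ \max_iZ_{ij}\le H\},\qquad m_i=\frac1J\sum_{j=1}^JZ_{ij}\mathbf 1_{E_j}.$$

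The fraction of blocks with $T_j>t_1$ is at most $\eta/c_3$. The fraction with $\max_iZ_{ij}>H$ has mean at most $\eta^2/c_3$. So, outside an event of $\mathbf P_0$-probability at most $\eta$, the event $E_j$ fails for a fraction at most $2\eta/c_3$ of the blocks.

Remove this exceptional event from $A$. Divide $[0,H]^k$ into cubes of side at most $\zeta$, and partition the rest of $A$ according to the cube that contains $(m_1,\dots,m_k)$. Discard the parts whose probability is less than $\eta$ divided by the number of cubes. The remaining events $D$ have probabilities bounded below independently of $M$, and

$$\sum_D\mathbf P_0(D)\ge1-\gamma_1-2\eta. \tag{16}$$

*Step 2. A bound from the second type error.* Put $v'=(1+\eta)(v+\eta)+\eta$. Let $f$ satisfy $\rho(f)\le1$, $\|f\|_q\ge v'$ and case (ii) of Lemma 4, on an interval with any number of blocks. Translating the blocks of $S$ to $[0,R]$ gives functions $g_1,\dots,g_r\in\mathcal B$, with $r\le N$. Let $f_{i_a}$ be a net point nearest to $g_a$.

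Place $ug_1,\dots,ug_r$ in blocks $j_1,\dots,j_r$ of $[0,M]$ whose mutual distances exceed a large constant. By (9), the sum has $\mathbf L_q$-norm at least $v+\eta$ and seminorm at most 1. Indeed, for $p<\infty$ the quantity $\rho^p$ is additive over the pieces. For $p=\infty$ each piece has seminorm at most 1 and a bounded $l$-th derivative, and the pieces are far apart.

Under this signal $A$ has probability at most $\gamma_2$. Now replace each $g_a$ by $f_{i_a}$. Apply (P4), stopping when one of the clocks $T_{j_a}$ exceeds $t_1$. We get

$$\mathbf E_0\Big[\mathbf 1_A\prod_{a=1}^rZ_{i_aj_a}\mathbf 1_{E_{j_a}}\Big]\le\gamma_2+\eta .$$

Average over all $(j_1,\dots,j_r)$. The tuples that are not far apart form a fraction $O(1/J)$, and their terms are at most $H^r$. Hence, uniformly in $f$,

$$\mathbf E_0\Big[\mathbf 1_A\prod_{a=1}^rm_{i_a}\Big]\le\gamma_2+\eta+o(1). \tag{17}$$

*Step 3. A probe for each $D$.* Let $\mathbf Q=\mathbf P_0(\cdot\mid D)$. By Girsanov's theorem there is a drift $\theta$ such that $\tilde Y=Y-\int\theta\,dt$ is a Wiener process under $\mathbf Q$. It satisfies the entropy bound of Föllmer (1985),

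$$\mathbf E_{\mathbf Q}\int\theta^2dt\le2\ln\frac1{\mathbf P_0(D)}=O(1).$$

To see this, take the stochastic exponential of $\int\theta\mathbf 1\{|\theta|\le c\}\,dY$. Its $\mathbf Q$-mean is at most $1/\mathbf P_0(D)$. Apply Jensen's inequality and let $c\to\infty$.

Let $E_j'$ be the part of $E_j$ on which $\int\theta^2\mathbf 1\{u_j(x_t)>0\}\,dt\le J^{-1/2}$. By the entropy bound, the average of $\mathbf Q(E_j\setminus E_j')$ over $j$ tends to 0.

Now $(\mathbf Q,\tilde Y,x)$ is itself a design. Let $\tilde Z_{ij}$ be its likelihood ratios. By the Cauchy–Schwarz inequality,

$$\tilde Z_{ij}\le Z_{ij}\exp(K\sqrt{t_1}\,J^{-1/4})\quad\text{on }E_j'. \tag{18}$$

Define a probe on $[0,R]$ as follows. Choose $j$ uniformly. Run the probe that (P3) assigns to this design and $u_j$, translated to $[0,R]$, for a time at most $t_1$. If it has finished and $E_j'$ has occurred, stop. Otherwise run the check from Step 1.

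Since $\sum_jT_j\le(1+o(1))JR$, the cost is at most $R+2\eta+o(1)$. By (18), the probability under $f_i$ of stopping without the check is at most $\mathbf E_{\mathbf Q}m_i+o(1)$. On $D$ this is at most $m_i+\zeta+o(1)$. Passing from $f_{i_a}$ to $g_a$ adds at most $\zeta$, by (P4), and the check adds at most $\zeta$. So for large $M$ the miss probability $\mu_D$ of this probe satisfies

$$\mu_D(g_a)\le m_{i_a}+4\zeta\quad\text{on }D .$$

We also have $\mu_D\le1$ and $r\zeta\le\eta$. Hence (17) gives, for large $M$,

$$\sum_D\mathbf P_0(D)\prod_{a=1}^r\mu_D(g_a)\le\gamma_2+6\eta. \tag{19}$$

*Step 4. The new test.* Fix one $M$ for which (19) holds, all the costs are at most $R+3\eta$, and $\gamma_1+\gamma_2\le\gamma_0+\eta$. On an interval $[0,M']$, with $M'$ a multiple of $R$, proceed as follows. Select $D$ with probability $\mathbf P_0(D)$, and reject $H_0$ if no $D$ is selected. Otherwise run the probe for $D$ and the probe of Lemma 4 on every block, and use the test (P2).

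Let the length of the design be $(\tau'+o(1))M'$, where $\tau'=1+4\eta+3\eta b$. By (16) and the law of large numbers, the first type error is at most $\gamma_1+2\eta+o(1)$ as $M'\to\infty$. For $\rho(f)\le1$ and $\|f\|_q\ge v'$, the second type error is at most $\eta$ in case (i) of Lemma 4. In case (ii) it is at most $\gamma_2+6\eta$, by (19).

As $\eta\to0$ we have $v'L^{1-2\kappa}(\tau')^\kappa\to C<C'$. So (14) gives $\limsup r_\varepsilon(C')\le\gamma_0+9\eta$ for all small $\eta$. This proves (15) and the theorem. ∎

**Proof of Theorem 4.** Replace $f$ by $f/\varepsilon$. The design then has length 1, and the alternative is $\rho(f)\le L/\varepsilon$, $\|f\|_q\ge C$. This set grows as $\varepsilon$ decreases. Hence $r_\varepsilon(C)$ has a limit $r(C)$, which is nonincreasing in $C$. It remains to show that $C^*=\inf\{C:r(C)\le\gamma\}$ is finite and at least $2z_{\gamma/2}$.

For $f\equiv C$ the likelihood ratio is $\exp(CY(1)-C^2/2)$ under every design. Thus $r(C)\ge2(1-\Phi(C/2))$, and $C^*\ge2z_{\gamma/2}$.

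Next use Lemma 3(a) with $\Pi(ds)=\lambda s^{q-1}ds$ on $[1,\infty)$, where $\lambda=\gamma(2-q)/4$. The cost is $\gamma/2$. By Markov's inequality, the test (P2) has first type error at most $\gamma/2$. Its second type error is at most

$$\exp\Big(-\frac\lambda{4q}\int_0^1(|f|^q-1)_+\Big)\le\exp\Big(-\frac{\lambda(C^q-1)}{4q}\Big),$$

which is less than $\gamma/2$ for large $C$. ∎

## 5. Examples and extensions

### 5.1. Explicit constants

**Example 1.** *Hölder classes with $0<\beta\le1$.* Here $C_2^*\approx0.984\sqrt{\ln(1/\gamma)/(2\beta+1)}$. The value of $G_\infty$ is known (see Lepski and Tsybakov (2000), Example 1), and (8) becomes

$$C_\infty^*(\gamma)\sim L^{\frac1{2\beta+1}}\Big(\frac{(2\beta+1)(\beta+1)}{2\beta^2}\ln\frac1\gamma\Big)^{\frac\beta{2\beta+1}},\qquad\gamma\to0 .$$

**Example 2.** *The Sobolev class with $\beta=1$, $p=2$.* The inequalities of Sz.-Nagy (1941) give $G_4=3^{-1/8}$ and $G_\infty=1$. The corresponding rates are $\varepsilon^{3/4}$ and $\varepsilon^{1/2}$. As $\gamma\to0$,

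$$C_4^*(\gamma)\sim3^{-1/8}L^{1/4}(2\ln(1/\gamma))^{3/8},\qquad C_\infty^*(\gamma)\sim L^{1/2}(2\ln(1/\gamma))^{1/4}.$$

### 5.2. Testing in $\mathbf L_2$ without smoothness

Let $q=2$ and $\psi_\varepsilon=\varepsilon\sqrt{\ln(1/\varepsilon)}$, and let $\mathcal F$ be the class of all measurable functions with $|f|\le L$. Then

$$\lim_{\varepsilon\to0}r_\varepsilon(C)=\exp(-c_*C^2).$$

For the lower bound, repeat the proof of (3) with $\nu=1$ and $M=\lfloor n/(\ln n)^2\rfloor$. The heights tend to 0, so the prior lies in $\mathcal F$. For the upper bound, use (5) with $t_0=(\ln n)^{-1/2}$. Then $v\to\infty$ in (13), and $\ln n_0\sim\ln n$.

By (13) and Lemma 1(a), this one test has asymptotic risk at most $\exp(-c_*C^2)$ on every class $\mathcal F(\beta,L,p)$. So unknown smoothness costs nothing in the rate. For the passive design a $\ln\ln(1/\varepsilon)$ penalty is unavoidable (Spokoiny (1996)).

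### 5.3. Several variables

Keep $q=2$ and the same $\psi_\varepsilon$. Let $x_t\in[0,1]^d$, and let $\mathcal F$ be a Hölder class of smoothness $\beta$ on $\mathbf R^d$. Then

$$\lim_{\varepsilon\to0}r_\varepsilon(C)=\exp\big(-(2\beta/d+1)c_*C^2\big).$$

Indeed, the proof of Lemma 1(a) works on cubes and gives $v^{d/\beta}$ in place of $v^{1/\alpha}$. In the proof of (3), round $M$ to a $d$-th power and use $M$ equal cubes, so that the seminorm is $O(aM^{\beta/d})$. Both proofs then apply with $\alpha=\beta/d$ and $\nu=2\alpha+1$. The dimension therefore affects only the constant.

### 5.4. Discrete observations

Consider the regression model $y_i=f(x_i)+\xi_i$, $i=1,\dots,n$, with standard normal errors and sequentially chosen $x_i$. It is a special case of our model, so all the lower bounds apply. Theorem 1 holds there in full. To run (5), interpolate the partial sums by independent Brownian bridges. Less than one observation is lost at each point, and the total loss $J_\varepsilon=o(n\delta_\varepsilon)$ is covered by (12).

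Finally, call a design a *step design* if $x_t$ changes only on a finite deterministic time grid. Such a design is an ordinary sampling rule: draw each new point, and then the decision, from its conditional law given the previous points and observations. No ESC in this paper changes if only step designs are allowed.

To see this, fix $\varepsilon$. Spend one unit of time at $l+1$ fixed points. By the Taylor estimate in Lemma 1, this detects all $f\in\mathcal F(\beta,L,p)$ with $\|f\|_\infty>K$, with errors that tend to 0 as $K\to\infty$. The remaining functions are uniformly bounded and equicontinuous.

Approximate $x_t$ by adapted step processes in $\mathbf L_2(dt\times\mathbf P_0)$. The likelihood ratios converge in probability and are bounded in $\mathbf L_2(\mathbf P_0)$, uniformly over these functions. Hence the error probabilities converge uniformly as well. The extra unit of time changes $\psi_\varepsilon$ only by a factor $1+o(1)$.

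## References

1. Breiman, L.: First exit times from a square root boundary. Proc. Fifth Berkeley Symp. Math. Statist. Probab., v. 2, part 2, 9–16 (1967)
2. Castro, R.M.: Adaptive sensing performance lower bounds for sparse signal detection and support estimation. Bernoulli **20**, 2217–2246 (2014)
3. Castro, R., Willett, R., Nowak, R.: Faster rates in regression via active learning. Adv. Neural Inf. Process. Syst. **18** (2005)
4. Chernoff, H.: Sequential design of experiments. Ann. Math. Statist. **30**, 755–770 (1959)
5. Degenne, R., Serré, G.: The optimal rates of sequential testing and bandit identification. arXiv:2612.05673 (2026)
6. Donoho, D., Low, M.: Renormalization exponents and optimal pointwise rates of convergence. Ann. Statist. **20**, 944–970 (1992)
7. Ermakov, M.S.: Minimax detection of a signal in a white Gaussian noise. Theory Probab. Appl. **35**, 667–679 (1990)
8. Föllmer, H.: An entropy approach to the time reversal of diffusion processes. Lecture Notes in Control and Inform. Sci. **69**, 156–163 (1985)
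9. Goldreich, O.: Introduction to Property Testing. Cambridge University Press (2017)
10. Haupt, J., Castro, R.M., Nowak, R.: Distilled sensing: adaptive sampling for sparse detection and estimation. IEEE Trans. Inform. Theory **57**, 6222–6235 (2011)
11. Ingster, Yu.I.: Asymptotically minimax hypothesis testing for nonparametric alternatives, I, II, III. Math. Methods Statist. **2**, 85–114, 171–189, 249–268 (1993)
12. Ingster, Yu.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York (2003)
13. Jamieson, K., Haas, D., Recht, B.: The power of adaptivity in identifying statistical alternatives. Adv. Neural Inf. Process. Syst. **29** (2016)
14. Lepski, O.V., Tsybakov, A.B.: Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. Probab. Theory Relat. Fields **117**, 17–48 (2000)
15. Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd ed. Springer, Berlin (1999)
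16. Robbins, H.: Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. **41**, 1397–1409 (1970)
17. Shepp, L.A.: A first passage problem for the Wiener process. Ann. Math. Statist. **38**, 1912–1914 (1967)
18. Spokoiny, V.G.: Adaptive hypothesis testing using wavelets. Ann. Statist. **24**, 2477–2498 (1996)
19. Sz.-Nagy, B.: Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. Acta Sci. Math. **10**, 64–74 (1941)
20. Wald, A.: Sequential Analysis. Wiley, New York (1947)
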